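# How Wide Must a Tropical Inner Product Be? Optimal Width for Metric Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A max-plus product of non-negative matrices satisfies the triangle inequality, so it can serve as a parametrization in the Metric Nearness Problem. The representation theorem of Cao et al. (2025) identifies the $N\times N$ matrices obtained in this way, using two different factors of width $N^2$. Their algorithm uses one factor of much smaller width $K$. We determine what is lost at every width. With one factor, the optimal worst-case width is exactly $\lfloor N^2/4\rfloor$ for distortion below $4/3$, exactly $N-2$ for distortion in $[4/3,2)$, and $1$ thereafter. We find the worst-case normalized squared error up to absolute constants for all $K$, with one factor or two. With one factor and $N\ll K\ll N^2/\log N$, it equals $(4/9+o(1))N/K$. The proof also gives an asymptotically sharp approximate form of the Erdős–Goodman–Pósa theorem.

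## 1. Introduction

Clustering and nearest-neighbor methods often rely on the triangle inequality, which measured distances may violate. The Metric Nearness Problem asks for the closest matrix that satisfies it (Brickell et al., 2008). Projection methods for this problem must handle $\Theta(N^3)$ constraints.

Cao et al. (2025) avoid these constraints by searching over tropical inner products. Their main result, the max-TA-metric representation theorem, characterizes the matrices reachable at unlimited width. However, the cost of evaluating the model is proportional to its width. The theorem gives no lower bound on the width and no error bound at smaller widths. It also uses two independent factors, whereas their MetricEmbedding algorithm ties the factors together.

This paper proves a quantitative form of that theorem. Its contributions are the following:

1. **Width and distortion.** For tied factors we determine the optimal width exactly at every distortion. For untied factors we replace $N^2$ by the optimal value $N$, and show that every distortion below $2$ still requires width $(1-o(1))N$.

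2. **Width and squared error.** We determine the order of the worst-case error at every width in both models. For tied factors we find the sharp constant $4/9$ over almost the whole superlinear range. This is the main technical result.

3. **Consequences.** We bound the excess loss of the MetricEmbedding objective for arbitrary symmetric targets. We also determine asymptotically how many edge edits are needed to make a graph a union of $K$ cliques.

## 2. Preliminary

**Tropical Inner Product**

Throughout, $N\ge4$, $K\ge 1$, and logarithms are natural. For $X,Y\in\mathbb R^{N\times K}$, put $(X\odot Y^T)_{ij}=\max_k(X_{ik}+Y_{jk})$. The superscript "off" sets the diagonal to zero. The *untied* and *tied* models of width $K$ are

$$\Omega_K=\{(X\odot Y^T)^{\rm off}:X,Y\in\mathbb R_{\ge0}^{N\times K}\},\qquad \Omega_K^{\rm sym}=\{(A\odot A^T)^{\rm off}:A\in\mathbb R_{\ge0}^{N\times K}\}.$$

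Both grow with $K$, since zero columns may be appended.

For a non-negative matrix $D$ with zero diagonal, let $r_i=\min_{k\ne i}D_{ik}$ and $c_j=\min_{k\ne j}D_{kj}$. Let $\Psi$ consist of those $D$ for which

$$\max(r_i,c_j)\le D_{ij}\le r_i+c_j\qquad(i\ne j).\tag{1}$$

The left inequality is automatic. Let $\Psi^{\rm sym}$ be the set of symmetric members of $\Psi$. Every zero-diagonal matrix whose other entries lie in $\{1,2\}$ belongs to $\Psi$.

Theorem 8 of Cao et al. (2025) and its proof give $\Omega_K\subseteq\Psi$ for all $K$, and $\Omega_{N^2}=\Psi$.

**Width and Error**

For $\alpha\ge1$, let $W(N,\alpha)$ be the least $K$ such that every $D\in\Psi$ has some $M\in\Omega_K$ with $D/\alpha\le M\le D$ entrywise. The worst-case normalized mean squared error is

$$E(N,K)=\sup_{0\ne D\in\Psi}\ \inf_{M\in\Omega_K}\frac{\|M-D\|_F^2}{\|D\|_F^2}.$$

Define $W^{\rm sym}$ and $E^{\rm sym}$ in the same way from $\Psi^{\rm sym}$ and $\Omega_K^{\rm sym}$.

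**Symmetric Barvinok Rank**

We use Theorem 6 of Cartwright & Chan (2012, arXiv numbering) in its max-plus form. If $B$ is a real symmetric $n\times n$ matrix, $n\ge4$, and $2B_{ij}\le B_{ii}+B_{jj}$ for all $i,j$, then $B=A\odot A^T$ for a real matrix $A$ with $\lfloor n^2/4\rfloor$ columns.

## 3. Methods

### 3.1. Quantitative TA-metric Representation Theorem

We first state the two main results. Their proofs are in **Appendix A** and **Appendix B**.

**Theorem 1: Width and Distortion.** For every $N\ge4$:

| Distortion | Tied width $W^{\rm sym}(N,\alpha)$ | Untied width $W(N,\alpha)$ |
|---|---|---|
| $1\le\alpha<4/3$ | $\lfloor N^2/4\rfloor$ | $N$ |
| $4/3\le\alpha<2$ | $N-2$ | between $N-5N^{3/4}$ and $N$ |
| $\alpha\ge2$ | $1$ | $1$ |

In particular, $\Omega_K=\Psi$ if and only if $K\ge N$, and $\Omega_K^{\rm sym}=\Psi^{\rm sym}$ if and only if $K\ge\lfloor N^2/4\rfloor$.

**Theorem 2: Width and Squared Error.** The following hold as $N\to\infty$. The constants in (a) and (b) are absolute.

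(a) For $1\le K<N$, we have $E(N,K)=\Theta(1-K/N)$.

(b) For $1\le K<\lfloor N^2/4\rfloor$,
$$E^{\rm sym}(N,K)=\Theta\left(\min\left\{1,\ \frac{\lfloor N^2/4\rfloor-K+N}{NK}\right\}\right).$$

(c) If $K=o(N)$, then both $E(N,K)$ and $E^{\rm sym}(N,K)$ tend to $1/9$.

(d) If $K/N\to\infty$ and $K=o(N^2/\log N)$, then
$$E^{\rm sym}(N,K)=\left(\frac49+o(1)\right)\frac NK.$$

### 3.2. Construction Strategy: Block Saturation

The main upper bound raises a few distances to the largest value allowed by (1). A single column can then reproduce many other distances exactly.

Fix $D\in\Psi^{\rm sym}$ and disjoint blocks of indices. The *saturation* $D'$ has $D'_{ij}=r_i+r_j$ for distinct $i,j$ in a common block, and agrees with $D$ elsewhere. By (1),

$$0\le D'_{ij}-D_{ij}\le\min(r_i,r_j)\le D_{ij}\qquad(i\neq j).\tag{2}$$

We use two kinds of columns, with unspecified coordinates equal to zero:

- The *block column* of $B$ has $a_j=r_j$ for $j\in B$.
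- For $v\notin B$, the *star column* of $(v,B)$ has $a_v=r_v$ and $a_j=D_{vj}-r_v$ for $j\in B$.

Both satisfy $0\le a_j\le r_j$ by (1). Hence $a_i+a_j\le D'_{ij}$ whenever $i,j$ are distinct and either both lie in $B$ or one coordinate is zero. The block column attains $D'$ on pairs inside $B$, and the star column attains it on pairs between $v$ and $B$. In particular, neither column exceeds $D'$ on any pair.

**Theorem 3:** Let $D\in\Psi^{\rm sym}$, $K\ge N$ and $m=\lfloor3K/N\rfloor-2$. There is a random saturation $D'\in\Omega_K^{\rm sym}$ in which each entry is changed with probability at most

$$\pi(N,K)=\frac N{N-1}\left(\frac4{3m}+\frac1N\right).$$

Consequently, $E^{\rm sym}(N,K)\le\pi(N,K)$.

**Proof:** Put $\theta_s=2(m+1-s)/(m(m+1))$ for $1\le s\le m$. Then

$$\sum_s\theta_s=1,\qquad\sum_s s\theta_s=\frac{m+2}3,\qquad\sum_s\theta_s^2=\frac{2(2m+1)}{3m(m+1)}\le\frac4{3m}.$$

Define integers $b_s\ge0$ by $b_1+\dots+b_s=\lceil N(\theta_1+\dots+\theta_s)\rceil$. Choose a uniformly random partition of $[N]$ into blocks $B_s$ of sizes $b_s$.

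Use the block column of every non-empty block, and the star column of $(v,B_s)$ whenever $v$ lies in a later block. These columns represent $D'$ exactly. Since the partial sums were rounded up, their number is at most

$$\sum_s s\,b_s\le N\sum_s s\theta_s\le K.$$

Since $b_s<N\theta_s+1$, a given pair lies in a common block with probability

$$\frac{\sum_s b_s(b_s-1)}{N(N-1)}\le\frac{N^2\sum_s\theta_s^2+N}{N(N-1)}\le\pi(N,K).$$

By (2), $\mathbb E\|D'-D\|_F^2\le\pi(N,K)\|D\|_F^2$. ∎

We have $\pi(N,K)=O(N/K)$ for $N\le K\le N^2$, and $\pi(N,K)=(4/9+o(1))N/K$ for $N\ll K\ll N^2$. Blocks of equal size would give only the constant $1/2$.

### 3.3. Metric Nearness and Clique Covers

The set $\Psi^{\rm sym}$ is a closed convex cone, because (1) amounts to the linear inequalities $D_{ij}\le D_{ik}+D_{lj}$ for $k\ne i$ and $l\ne j$. This lets us treat targets outside it.

**Theorem 4:** Let $D$ be any symmetric non-negative matrix with zero diagonal, and let $P$ be its Frobenius projection onto $\Psi^{\rm sym}$. For $K\ge N$,

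$$0\le\inf_{M\in\Omega_K^{\rm sym}}\|M-D\|_F^2-\|P-D\|_F^2\le3\pi(N,K)\|D\|_F^2.$$

**Proof:** The first inequality follows from $\Omega_K^{\rm sym}\subseteq\Psi^{\rm sym}$. For the second, apply Theorem 3 to $P$. Raising $P_{ij}$ by $\eta\in[0,P_{ij}]$ changes the loss by $\eta^2+2\eta(P_{ij}-D_{ij})\le3P_{ij}^2$. Take expectations and use $\|P\|_F\le\|D\|_F$. ∎

**Theorem 5:** Let $g(N,K)$ be the least number of edge additions and deletions that suffices to turn every $N$-vertex graph into one whose edges are covered by at most $K$ cliques. If $K/N\to\infty$ and $K=o(N^2/\log N)$, then

$$g(N,K)=\left(\frac29+o(1)\right)\frac{N^3}K.$$

**Proof:** Take blocks as in Theorem 3 and add the missing edges inside them. This adds at most $\pi(N,K)\binom N2$ edges. The resulting graph is covered by the blocks and by the cliques consisting of a vertex and its neighbors in one earlier block. There are at most $K$ such cliques.

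For the lower bound, Appendix B.5 gives a graph $G$ whose matrix $D$, equal to $2$ on edges and $1$ on non-edges, has squared distance at least $(4/9-o(1))N^3/K$ from $\Omega^{\rm sym}_{K+1}$. Suppose $G'$ is covered by $K$ cliques. Their indicator vectors and the constant vector $1/2$ represent the corresponding matrix of $G'$. Its squared distance from $D$ is twice the number of edits. ∎

### 3.4. Method Analysis

A MetricEmbedding network whose last layer has width $K$ outputs a member of $\Omega_K^{\rm sym}$. The lower bounds therefore hold at every depth and for every training method. In the worst case, sublinear width is asymptotically no better than width one. For small fixed $\varepsilon$, error $\varepsilon$ needs width $\Theta(N/\varepsilon)$, whereas distortion below $4/3$ needs quadratic width.

The bounds are worst-case statements, and we report no experiments. We do not determine the lower-order term of $W(N,\alpha)$ for $4/3\le\alpha<2$, or the leading constants of the errors outside the ranges of Theorem 2(c) and (d).

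## 4. Related work

The closest earlier results are those of Cao et al. (2025) and Cartwright & Chan (2012). The tied case $\alpha=1$ of Theorem 1 follows quickly from the latter, and we do not regard it as a new extremal bound. Its extremal example goes back to Erdős, Goodman & Pósa (1966), who proved that $\lfloor N^2/4\rfloor$ cliques cover the edges of any graph and that this is sharp.

Cartwright and Chan also show that $N-2$ star trees give an exact off-diagonal representation when negative weights are allowed. Our construction at distortion $4/3$ follows their scheme of one triangle and $N-3$ stars, with different weights. The untied construction adapts the standard row-by-row bound on Barvinok rank (Develin, Santos & Sturmfels, 2005). Cueto (2009) studies the non-negative tied model as tropical mixtures of star tree metrics. She characterizes the tree metrics of width at most two and shows that most cut metrics have no representation.

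Hook (2017) and Karaev & Miettinen (2017) give algorithms for approximate tropical factorization. We know of no earlier matching worst-case error bounds for the present models. Zhang (2026) proves stability for graphs of nearly maximum clique cover number, while Theorem 5 concerns the cost of reducing that number.

Several of our tools are classical. Covering edges by a vertex and its neighbors in a clique is folklore. The untied distortion lower bound uses the Erdős–Turán parabola, and is a bipartite analogue of the triangle-free lower bounds for threshold covers (Chvátal & Hammer, 1977; Erdős, Ordman & Zalcstein, 1987). Our counting of short descriptions is in the spirit of matrix rigidity (Valiant, 1977).

## 5. Conclusion

We have extended the tropical representation theorem to a trade-off between width and accuracy. For tied factors, the optimal width changes only at distortions $4/3$ and $2$. Block saturation attains the optimal order of squared error, and it attains the optimal constant whenever $N\ll K\ll N^2/\log N$.

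# A. Proof of Theorem 1

## A.1. Upper Bounds

**Distortion 2.** By (1), the single pair of columns $x=r/2$, $y=c/2$ works. The two coincide when $D$ is symmetric.

**Exact untied representation.** Take $X=\operatorname{diag}(r)$, $Y_{kk}=0$, and $Y_{jk}=D_{kj}-r_k\in[0,c_j]$ for $j\ne k$. For $i\ne j$, the term $k=i$ equals $D_{ij}$. Every other term is at most $c_j\le D_{ij}$.

**Exact tied representation.** This is the case $U=[N]$ of the following lemma.

**Lemma 6:** Let $D\in\Psi^{\rm sym}$ and $U\subseteq[N]$ with $|U|\ge4$. There are $\lfloor|U|^2/4\rfloor$ non-negative columns that exceed $D$ on no pair and together attain $D$ on every pair in $U$.

**Proof:** Restrict $D$ to $U$ and give it diagonal entries $2r_i$. By (1), the Cartwright–Chan theorem applies, and its columns satisfy $a_i\le r_i$. Replace negative coordinates by zero and extend by zero outside $U$. No sum within $U$ decreases. Every changed or new sum is at most $\max(r_i,r_j)\le D_{ij}$. ∎

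**Tied distortion 4/3.** Order the indices so that $r_1\le\dots\le r_N$ and $D_{12}$ is the least off-diagonal entry. Put $d=D_{12}=r_1=r_2$. For each $v\ge4$, use the column

$$a_v=r_v,\qquad a_j=\min(D_{vj}-r_v,\ r_j/2)\quad(j\ne v).$$

It exceeds $D$ on no pair, since $(r_i+r_j)/2\le D_{ij}$. For $j<v$ we have $r_v+r_j/2\ge\frac34(r_v+r_j)$, so $a_v+a_j\ge\frac34D_{vj}$.

One more column, supported on $\{1,2,3\}$, handles the remaining pairs. Let $s=D_{13}-r_3$ and $t=D_{23}-r_3$, both in $[0,d]$.

- If $s+t<d$, put $h=(d-s-t)/2$ and use $(s+h,\ t+h,\ r_3-h)$. This attains all three distances.
- If $s+t\ge d$, take $a_3=r_3$. Choose $a_1\in[\min(s,d/2),s]$ and $a_2\in[\min(t,d/2),t]$ with $a_1+a_2=d$. The estimate above gives $\frac34D_{j3}\le a_j+a_3\le D_{j3}$ for $j=1,2$.

In both cases $0\le a_i\le r_i$, so no other distance is exceeded. The total width is $N-2$.

## A.2. Lower Bounds

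Here $D/\alpha\le M\le D$. For a non-negative column of a factorization of $M$, this forces $x_i\le r_i$ and $y_j\le c_j$.

**Tied, $\alpha<4/3$.** Take a balanced bipartition, with distance $1$ inside the parts and $2$ across. All coordinates are at most $1$. Each cross pair needs a column with sum above $3/2$, so both of its coordinates exceed $1/2$. A column has at most one such coordinate in each part. Hence $K\ge\lfloor N^2/4\rfloor$.

**Tied, $\alpha<2$.** Choose $0<\varepsilon<1/\alpha-1/2$. Let $D_{12}=D_{21}=\varepsilon$, and let all other distances be $1$. This matrix satisfies (1). For each $j\ge3$, the pair $\{1,j\}$ needs a column with $a_j\ge1/\alpha-\varepsilon>1/2$. No column can do this for two such $j$. Hence $K\ge N-2$.

**Untied, $\alpha<4/3$.** Let $D_{i,i+1}=2$, with indices modulo $N$, and let all other off-diagonal entries be $1$. The entry $(i,i+1)$ needs a column with $x_i,y_{i+1}>1/2$. If that column also serves $(j,j+1)$ with $j\ne i$, then $x_i+y_{j+1}>1$ forces $i=j+1$. Likewise $j=i+1$, which is impossible for $N\geq4$. Hence $K\ge N$.

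**Untied, $\alpha<2$.** Choose an odd prime $q\in[\sqrt N,2\sqrt N]$. On $\mathbb F_q^2$, define

$$\Gamma=\{(i,j):j-i=(z,z^2)\text{ for some }z\in\mathbb F_q\}.$$

This relation contains the diagonal. It contains no $2\times2$ rectangle, because a nonzero vector is a difference of two points of the parabola in at most one way. Its matrix has row sums $q$, and by the evaluation of quadratic Gauss sums its norm on vectors of mean zero is at most $\sqrt q$. Thus every $t\times t$ block contains at least $t^2/q-t\sqrt q$ pairs of $\Gamma$.

Identify $[N]$ with a subset of $\mathbb F_q^2$. Off the diagonal, let $D$ equal $2$ on $\Gamma$ and $1$ elsewhere. For each column $(x,y)$, the set $\{(i,j):x_i+y_j>1\}$ lies in $\Gamma$. Choose $i^*$ and $j^*$ maximizing $x$ and $y$. Every member of this set has $i=i^*$ or $j=j^*$, since otherwise the set contains a $2\times2$ rectangle.

These $K$ sets cover all entries equal to $2$. If $t=N-K>0$, some $t\times t$ block avoids all the chosen rows and columns, so it meets $\Gamma$ only on the diagonal. Therefore $t^2/q-t\sqrt q\le t$, which gives $t\le q^{3/2}+q\le5N^{3/4}$. ∎

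# B. Proof of Theorem 2

Throughout, $N$ is sufficiently large and $Z=\|M-D\|_F^2$. We use Hoeffding's inequality and the following standard count: a set of size at most $n$ has at most $(en/h)^h$ subsets of size at most $h$, for real $0<h\le n$.

## B.1. Two Lemmas

The first lemma turns a real factorization into an approximate cover by rectangles. A *line* is a row or column of $D$.

**Lemma 7:** Let $D$ have off-diagonal entries in $\{1,2\}$, with at least $N/3$ ones in every line. Let $M=(X\odot Y^T)^{\rm off}\in\Omega_K$ and $0<\delta\le1/8$. Define rectangles $I_k\times J_k$ by

$$I_k=\{i:X_{ik}\ge1-2\delta\},\qquad J_k=\{j:Y_{jk}\ge1-2\delta\}.$$

Call row $i$ *wild* if some $X_{ik}>1+\delta$, and define wild columns from $Y$ in the same way. Call an entry *missed* if it equals $2$, lies in no wild line, and lies in no rectangle. Call it *false* if it equals $1$ and lies in a rectangle.

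There are at most $3Z/(\delta^2N)$ wild rows, and the same bound holds for wild columns. There are at most $Z/\delta^2$ missed entries and at most $Z/(1-4\delta)^2$ false entries.

**Proof:** In a wild line, every off-diagonal entry of $M$ exceeds $1+\delta$, which costs at least $\delta^2N/3$. Outside the wild lines, a sum $X_{ik}+Y_{jk}\ge2-\delta$ has both terms at least $1-2\delta$. So a missed entry has $M_{ij}<2-\delta$. A false entry has $M_{ij}\ge2-4\delta$. ∎

For a graph $G$, let $D_G$ equal $2$ on edges and $1$ on non-edges. When $D=D_G$ and $X=Y$, write $Q_k=I_k=J_k$. The false entries form a graph $H_0$ that is edge-disjoint from $G$ and has degree sum at most $Z/(1-4\delta)^2$. Each $Q_k$ is a clique of $G\cup H_0$.

The second lemma limits what small cliques can cover. Let $G(N,\ell,p)$ be the random graph on $\ell\ge2$ balanced parts in which each pair from different parts is an edge independently with probability $p$.

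**Lemma 8:** Let $p\le1/e$, $K\le N^2$, $1\le\Delta\le N$ and $0<\sigma\le\ell\Delta$. With probability at least $1-e^{-N}$, the graph $G=G(N,\ell,p)$ has the following property. For every graph $H$ on $[N]$ of maximum degree at most $\Delta-1$, any $K$ cliques of $G\cup H$, each of size at most $\sigma$, cover at most

$$\Lambda=N+\Delta N\log\frac{eN}\Delta+K\log\frac{eN^\ell}K+K\sigma\log\frac{e\ell\Delta}\sigma$$

pairs outside $H$.

**Proof:** There are at most $(eN/\Delta)^{\Delta N}$ graphs $H$. A clique of $G\cup H$ meets each part in a clique of $H$, so it lies in a union of $\ell$ closed neighborhoods of $H$. Given $H$, it therefore belongs to a list of at most $R=N^\ell(e\ell\Delta/\sigma)^\sigma$ sets that does not depend on $G$. There are at most $(eR/K)^K$ families of at most $K$ sets from this list.

In all, there are at most $e^{\Lambda-N}$ choices of $H$ and a family. Each choice determines the covered pairs outside $H$. If there are more than $\Lambda$ of them, they all belong to $G$ with probability at most $e^{-\Lambda}$. ∎

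## B.2. Sublinear Width: Part (c)

The columns $x=2r/3$, $y=2c/3$ give $\frac23D\le M\le\frac43D$. So both errors are at most $1/9$ for every $K$.

For the lower bound, let $D=D_G$, where each pair is an edge independently with probability $1/3$. With high probability, $\|D\|_F^2=(2+o(1))N^2$. Truncating the entries of $X$ and $Y$ at $2$ does not increase $Z$. For fixed $0<\varepsilon<1$, rounding them down to multiples of $\varepsilon$ then changes $Z$ by $O(\varepsilon N^2)$.

There are at most $(2/\varepsilon+1)^{2NK}=e^{o(N^2)}$ rounded factorizations. Each off-diagonal entry of $D$ has variance $2/9$, so each fixed factorization has $\mathbb EZ\ge\frac29N(N-1)$. Hoeffding's inequality over unordered pairs and a union bound give $Z\ge(2/9-\varepsilon)N^2$ for all of them, with high probability.

Let $\varepsilon\to0$. Since $D$ is symmetric and $\Omega_K^{\rm sym}\subseteq\Omega_K$, this proves both lower bounds. ∎

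## B.3. Untied Factors: Part (a)

In the exact construction of A.1, keep the $K$ columns that reproduce the $K$ rows of largest norm. Every other entry of $M$ lies in $[0,D_{ij}]$. Hence $E(N,K)\le1-K/N$.

For the lower bound, fix $0<p<1/4$ with $15p^2\log(e/(5p^2))\le p/4$, and put $h=5p^2N$. Let $G$ be an $N\times N$ matrix of independent Bernoulli($p$) entries. With high probability, every line of $G$ has at most $2pN$ ones, and any two parallel lines share at most $2p^2N$ ones.

Call a submatrix $I\times J$ with $m=|I|\ge1$ *compressible* if:

- $|J|>N/2$ and $N-|J|<m$;
- it differs, in at most $h$ places per row, from the indicator of a union of at most $m$ rectangles with both sides at most $h$.

Put $R=(eN/h)^h$, so that $R^3\le e^{pN/4}$. For given $m$, there are at most $(N+1)^{2m}R^{3m}$ descriptions of such a submatrix. Each agrees with $G$ with probability at most $(1-p)^{mN/2}$. Since

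$$\sum_{m\ge1}\big((N+1)^2e^{-pN/4}\big)^m=o(1),$$

we may fix $G$ with the above properties such that neither $G$ nor $G^T$ has a compressible submatrix. Set $D_{ij}=1+G_{ij}$ for $i\ne j$.

Let $t=N-K\geq1$ and suppose $Z\le\gamma tN$, where $\gamma=1/(4(192+68/p^2))$. Apply Lemma 7 with $\delta=1/8$. Delete the wild lines and the lines with more than $p^2N$ missed or false entries. This deletes at most $2(192+68/p^2)Z/N\le t/2$ lines.

Restrict the rectangles to the surviving lines. Suppose $s$ of them have at least two rows and at least two columns. Each column of such a rectangle meets two fixed rows of it in two ones of $G$, in a false entry, or in a diagonal entry. So it has at most $4p^2N+2\le h$ columns, and likewise at most $h$ rows. Every other non-empty rectangle lies in a single line, which we also delete.

The remaining submatrix $I\times J$ satisfies

$$|I|+|J|\ge2N-t/2-(K-s)>N+s.$$

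After transposing if necessary, $m=|I|\le|J|$. Then $|J|>N/2$ and $m>s+N-|J|$. On $I\times J$, the matrix $G$ differs from the union of the $s$ rectangles in at most $p^2N+1\le h$ places per row. It is therefore compressible, a contradiction.

Thus $Z>\gamma tN$. Since $\|D\|_F^2\le4N^2$, the lower bound follows. ∎

## B.4. Tied Factors: Part (b)

Put $t=\lfloor N^2/4\rfloor-K\ge1$.

**Upper bound.** If $t>N^2/20$, the claimed order is $\min(1,N/K)$, which Theorem 3 and B.2 provide.

Otherwise, let $m=\lceil2t/N\rceil\le N/8$. Divide the $4m$ indices with smallest $r_i$ into blocks of four, and let $U$ be the remaining indices. For each block, use its block column and all of its star columns. Apply Lemma 6 to $U$. This represents the saturation with at most

$$mN+\lfloor(N-4m)^2/4\rfloor=\lfloor N^2/4\rfloor-mN+4m^2\le K$$

columns. Let $\rho$ be the largest $r_i$ in the blocks. By (2), $Z\le12m\rho^2$, while the rows in $U$ give $\|D\|_F^2\ge N(N-1)\rho^2/2$. The normalized error is $O((t+N)/N^3)$, as required.

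**Lower bound for $K\le\varepsilon^2N^2$.** Here $\varepsilon$ is a small absolute constant. By monotonicity, it suffices to prove the bound $\Omega(N/K)$ for $K\ge N$.

Put $\Delta=\varepsilon N^2/K\in[1/\varepsilon,\varepsilon N]$ and $\sigma=2\Delta$. Fix an outcome $G$ of $G(N,2,1/3)$ that has at least $N^2/13$ edges and satisfies Lemma 8. With these parameters, $\Lambda=O(\varepsilon\log(1/\varepsilon))N^2$.

Let $D=D_G$, suppose $Z\le\varepsilon\Delta N$, and apply Lemma 7 with $\delta=1/8$. Delete the at most $192\varepsilon^2N$ wild vertices and the at most $8\varepsilon N$ vertices of $H_0$-degree above $\Delta-1$. Each restricted $Q_k$ has at most $\Delta$ vertices in each part, so its size is at most $\sigma$. At most $64\varepsilon^2N^2$ edges are missed.

The restricted cliques therefore cover at least $(1/13-O(\varepsilon))N^2$ edges of $G$. This contradicts Lemma 8 for small $\varepsilon$. Hence $Z>\varepsilon^2N^3/K$.

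**Lower bound for $K>\varepsilon^2N^2$.** Let $G$ be the balanced complete bipartite graph, and apply Lemma 7 to $D_G$ with $\delta=1/8$. Delete the wild vertices and one endpoint of each missed or false pair. The number $z$ of deleted vertices is at most $70Z$.

Each restricted $Q_k$ is now a clique of $G$, so it covers at most one edge. All remaining edges are covered, so $K\ge\lfloor N^2/4\rfloor-zN$. Thus $z\ge\lceil t/N\rceil\ge(t+N)/(2N)$. The normalized error is $\Omega((t+N)/N^3)$, which is the claimed order in this range. ∎

## B.5. The Sharp Constant: Part (d)

Theorem 3 gives the upper bound. For the lower bound, we weight the edges of a random graph so that, after a few edges are discarded, no column covers much more weight than a star column.

**Parameters.** Put $b=N^2/K$, so that $b=o(N)$ and $b/\log N\to\infty$. Fix $0<\varepsilon<1/8$ and $\ell=\lceil\varepsilon^{-2}\rceil$. Fix $p\in(0,1)$ so small that

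$$\sqrt p\,\log\frac{e\ell}{\varepsilon p^{3/2}}<\varepsilon^2.\tag{3}$$

In particular, $\sqrt p<\varepsilon^2$. Set $\Delta=b/\varepsilon$ and $\sigma=p^{3/2}b$. Then $2p^2\Delta\le\sigma/4$. Until the last step, implicit constants may depend on $\varepsilon$ and $p$. We write $N_G(v)$ for the neighborhood of $v$ in $G$.

**Step 1: The graph.** With high probability, $G=G(N,\ell,p)$ has the following properties.

**(P1)** Its maximum degree is at most $2pN$, and every vertex set $S$ spans at least $p\binom{|S|}2-\varepsilon^2pN^2$ edges.

**(P2)** In every set $Q$ with $|Q|>\sigma$, fewer than $\varepsilon\sigma/2$ vertices have more than $\varepsilon|Q|$ neighbors in $Q$.

**(P3)** For every set $B$ with $|B|\le\Delta$, there is a set $F(B)$ of size at most $2\Delta$ such that all distinct $v,v'\notin F(B)$ satisfy
$$|N_G(v)\cap B|\le p(|B|+\varepsilon b),\qquad|N_G(v)\cap N_G(v')\cap B|\le2p^2\Delta.$$

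**(P4)** The conclusion of Lemma 8 holds, with $\Lambda\le\varepsilon^2pN^2$.

For (P1), at most $(1/2+o(1))\varepsilon^2N^2$ pairs lie within parts. Apply Hoeffding's inequality and a union bound over vertices and over the $2^N$ sets.

For (P2), put $q=|Q|$ and $t=\lceil\varepsilon\sigma/2\rceil$. Any $t$ offending vertices send at least $\varepsilon tq/2$ edges to the rest of $Q$. Since $p\le\varepsilon/4$, this has probability at most $\exp(-\varepsilon^2tq/8)$. There are at most $(2N)^q$ choices for each $q$, and $t/\log N\to\infty$, so a union bound applies.

For (P3), a given vertex or pair outside $B$ violates its inequality with probability $e^{-\Omega(b)}$. These events are independent for disjoint singletons and pairs. The probability that some $B$ has $\lceil b\rceil$ disjoint violators is at most $\exp(O(b\log N)-\Omega(b^2))=o(1)$. Let $F(B)$ be the union of $B$ and a maximal disjoint family of violators. Its size is at most $\Delta+2b\le2\Delta$.

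For (P4), the first three terms of $\Lambda$ are $o(N^2)$, and (3) bounds the fourth.

Fix such a graph $G$, and let $D=D_G$.

**Step 2: The weights.** Let $M\in\Omega_K^{\rm sym}$. We will show that $Z\ge(4/9-O(\varepsilon))Nb$, so we may assume $Z\le Nb$.

Apply Lemma 7 with $\delta=\varepsilon$. There are $o(N)$ wild vertices and $o(N^2)$ missed edges, and $H_0$ has degree sum at most $4Nb$. Delete the wild vertices and those of $H_0$-degree above $\Delta-1$. The remaining set $U$ has size $n\ge(1-5\varepsilon)N$. Let $H=H_0[U]$ and restrict each $Q_k$ to $U$.

For $u,v\in U$, define

$$w_u=\deg_H(u)+\varepsilon b,\qquad\mu(uv)=\frac1{\max(w_u,w_v)}\le\frac1{\varepsilon b}.$$

Any $o(N^2)$ pairs have total weight $o(K)$. Also,

$$\sum_{u\in U}w_u\le\frac Z{(1-4\varepsilon)^2}+\varepsilon Nb.\tag{4}$$

List $U$ as $u_1,\dots,u_n$ in increasing order of $w$. By Cauchy–Schwarz,

$$\sum_{\{u,v\}\subseteq U}\mu(uv)=\sum_{j=1}^n\frac{j-1}{w_{u_j}}\ge\frac{\big(\sum_j\sqrt{j-1}\big)^2}{\sum_uw_u}=\left(\frac49-o(1)\right)\frac{n^3}{\sum_uw_u}.$$

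The weight $\mu(uv)$ is the length of the set of $x\in(0,1/(\varepsilon b)]$ for which both $u$ and $v$ lie in $S_x=\{z\in U:w_z\le1/x\}$. Applying (P1) to $S_x$ and integrating gives

$$\mu(G[U])\ge p\left(\frac49-o(1)\right)\frac{n^3}{\sum_uw_u}-\varepsilon pK.\tag{5}$$

**Step 3: Discarding a few edges.** Call $Q_k$ *large* if $|Q_k|>\sigma$. For a large clique $Q$, let $T(Q)$ be the set of its vertices with more than $\varepsilon|Q|$ $G$-neighbors in $Q$. By (P2), $|T(Q)|<\varepsilon\sigma/2$.

Discard the following edges $uv$ of $G[U]$:

1. missed edges;
2. edges whose ends are joined by at least $\varepsilon\sigma^2/2$ walks of length three in $H$;
3. edges with $v\in F(N_H(u))$ or $u\in F(N_H(v))$;
4. edges inside a clique $Q_k$ that is not large, or inside $T(Q_k)$ for a large $Q_k$.

The graph $H$ has at most $N\Delta^3$ walks of length three, so there are $O(Nb)$ edges of type 2. There are at most $2\Delta N$ edges of type 3. Types 1–3 therefore have total weight $o(K)$.

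Type 4 is covered by at most $K$ cliques of size at most $\sigma$. By (P4), its weight is at most $\varepsilon^2pN^2/(\varepsilon b)=\varepsilon pK$. Every retained edge lies in a large clique.

**Step 4: The weight inside one large clique.** Let $Q$ be large. Put $q=|Q|$ and $S=Q\setminus T(Q)$.

Since $Q$ is a clique of $G\cup H$, each $u\in S$ is $H$-adjacent to all but at most $1+\varepsilon q\le2\varepsilon q$ vertices of $Q$. Hence any two vertices of $S$, equal or distinct, have at least $q/2$ common $H$-neighbors.

A retained edge in $Q$ can be written $uv$ with $u\in S$. Its end $v$ has fewer than $\varepsilon q$ $H$-neighbors in $S$. Otherwise there would be at least $\varepsilon q\cdot q/2$ walks of length three from $v$ to $u$, and the edge would have been discarded. Consequently, $v$ is $G$-adjacent to all but at most $1+|T(Q)|+\varepsilon q\le2\varepsilon q$ vertices of $Q$.

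Put $B=N_H(u)$. Since $uv$ was retained, $v\notin F(B)$. By (P3),

$$(1-4\varepsilon)q\le|N_G(v)\cap B|\le p\,w_u,\qquad\text{so}\qquad\mu(uv)\le\frac p{(1-4\varepsilon)q}.$$

Moreover, $u$ lies on at most one retained edge in $Q$. A second such edge $uv'$ would give

$$|N_G(v)\cap N_G(v')\cap B|\ge(1-6\varepsilon)q>\sigma/4\ge2p^2\Delta,$$

contradicting (P3). Summing over $u\in S$, the retained edges in $Q$ have weight at most $p/(1-4\varepsilon)$. Together with Step 3, this gives

$$\mu(G[U])\le\frac{pK}{1-4\varepsilon}+\varepsilon pK+o(K).\tag{6}$$

**Step 5: Conclusion.** From (5), (6) and $n\ge(1-5\varepsilon)N$,

$$\sum_{u\in U}w_u\ge\left(\frac49\cdot\frac{(1-5\varepsilon)^3}{(1-4\varepsilon)^{-1}+2\varepsilon}-o(1)\right)Nb.$$

By (4), every $M\in\Omega_K^{\rm sym}$ satisfies

$$\|M-D\|_F^2\ge\left(\frac49-O(\varepsilon)-o(1)\right)\frac{N^3}K,$$

where the constant in $O(\varepsilon)$ is absolute. Finally, (P1) gives $\|D\|_F^2\le(1+6p)N^2$, and $p<\varepsilon$. Letting $N\to\infty$ and then $\varepsilon\to0$ proves part (d). ∎
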